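\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pst}{\mathcal{P}^\star}
\newcommand{\AVG}{\operatorname{AVG}}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof.} See Appendix~\ref{#1}.\hfill$\blacksquare$\par}

\begin{document}

\title{\LARGE\bf Optimal Residuals for Distributed Optimization with Rounded Gradient Steps in High Dimension: A Peak at the Step Size $1/L$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In several quantized distributed optimization algorithms, a local cost enters only through a rounded gradient step $q_\Delta(s-\alpha\nabla f_i(s))$. The QANM algorithm of Wu et al.\ is of this kind. For $\mu$-strongly convex, $L$-smooth costs on $\R^p$, it uses $\alpha=1/L$ and reaches a residual $O(\kappa Lp\Delta^2)$, where $\kappa=L/\mu$. We determine the smallest worst-case residual that any algorithm can extract from such steps when $\alpha$ and $\Delta$ are fixed. The algorithm may be randomized, query arbitrary real points, and communicate without limit. Up to absolute constants, the answer is
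\[
p\Delta^2\min\Big\{\frac{1}{\alpha^2\mu},\ \frac{L}{(1-\alpha L)_+}\Big\}.
\]
This is a high-dimensional result. It holds for every $\alpha>0$, for $\kappa\ge3$, for an initial radius of at least $\kappa\sqrt p\,\Delta$, and for query budgets between a polynomial and $\exp(\Omega(p/\kappa^2))$. In this regime the residual of QANM is optimal for its step size, but that step size is the worst one, up to constants. Halving it removes the factor $\kappa$ and keeps an accelerated rate per averaging call, at the price of more local queries and finer averaging. At $\alpha=1/L$, exponentially many queries reduce the residual to $O(Lp\Delta^2\log\kappa)$.
\end{abstract}

\section{Introduction}

Networked devices that solve an optimization problem together compute and communicate with finite precision. A common design lets each node take a gradient step on its own cost, round the result to a grid of spacing $\Delta$, and pass the rounded vector to an averaging protocol. Such a design raises two questions: how fast it converges, and how large a residual error the rounding leaves.

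On the first question, the algorithm QAGD \cite{qagd} combines gradient descent with finite-time quantized average consensus (FTQAC) over a directed network. Wu et al.\ \cite{qanm} add Nesterov momentum \cite{nesterov}. Their algorithm QANM uses the step size $\alpha=1/L$ and converges at the rate $1-\kappa^{-1/2}$, up to a residual of at most $32\kappa Lp\Delta^2$. This residual is about $\kappa$ times the cost of rounding the minimizer itself.

On the second question, deterministic rounding is known to stall a gradient iteration \cite{li}. The usual remedies change the local operation. They refine the quantizer \cite{zoom}, feed back the unrounded error \cite{dq}, or round at random \cite{li}. When the local operation is kept, rounding is usually analyzed as a gradient error of norm $\zeta=\sqrt p\,\Delta/\alpha$. For adversarial errors of this size, the optimal residual is of order $\zeta^2/\mu$, and accelerated methods attain it (see \cite{gaucher} and its references). Related inexact oracles are treated in \cite{dgn}.

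Lower bounds for adversarial errors do not apply to rounding. A rounding error is a fixed function of the query point, and an algorithm can learn from it by moving that point across cell boundaries. For example, if $\alpha\mu<1$, bisection recovers the minimizer of $\frac\mu2\|x-c\|^2$ to any accuracy. To our knowledge, it was not known whether a better choice of query points can remove the factor $\kappa$ for general costs. We show that the answer depends sharply on the step size.

\textbf{Main Contributions.} We consider all algorithms that access the costs only through rounded steps with fixed $\alpha$ and $\Delta$. Throughout, $\kappa\ge3$ and the initial radius is at least $\kappa\sqrt p\,\Delta$.
\\ \textbullet\ We prove a lower bound for every $\alpha>0$ (Theorem~\ref{thm:lower}). At $\alpha=1/L$, a randomized algorithm needs $\exp(\Omega(p/\kappa^2))$ queries to improve on QANM by more than a constant factor. This holds even if all nodes have the same cost and communication is exact.
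\\ \textbullet\ For $\alpha<1/L$ we give a distributed algorithm with residual $O(Lp\Delta^2/(1-\alpha L))$ (Theorem~\ref{thm:upper}). The adversarial bound $\zeta^2/\mu$ is therefore false for rounding. It follows that our lower bound is tight for every $\alpha$ when $p$ is large (Corollary~\ref{cor:tight}).
\\ \textbullet\ At $\alpha=1/L$, exponentially many queries achieve $O(Lp\Delta^2\log\kappa)$ (Theorem~\ref{thm:net}). So the missing information is present in the rounded steps, but it is hard to find.

The lower bound hides a deep well behind a separable function. This function is tilted towards the well, but only in coordinates whose step lands inside one particular cell, so the tilt moves no cell boundary. Hiding a random direction is a classical technique \cite{ny}, used for convex bodies in \cite{radii} and for erroneous value oracles in \cite{sv,rl}. The difference here is that the oracle is not free to choose its error. The upper bound steers each local step onto a corner of the grid, where rounding loses nothing. It draws on sign descent \cite{ramdas,karimi}, gradients at shifted points \cite{dgn}, the penalized consensus objective of \cite{hanzely}, and gradient sliding \cite{lan}.

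\section{Notation and Background}

The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-ones vector, $t_+=\max\{t,0\}$, and $c/0=\infty$ for $c>0$. Scalar functions act on vectors componentwise. The convex conjugate of $h$ is $h^*$. We use two standard facts \cite[Theorems~5.8 and~5.26]{beck}. First, a closed proper convex $h$ is $c$-smooth if and only if $h^*$ is $1/c$-strongly convex. Second, a convex $1$-smooth $h$ satisfies
\begin{equation}\label{eq:coco}
\|\nabla h(x)-\nabla h(y)\|^2\le\ip{\nabla h(x)-\nabla h(y)}{x-y}.
\end{equation}

\subsection{Graph-Theoretic Notions}
The network is a digraph $\mathcal G$ with nodes $v_1,\dots,v_n$, where $n\ge2$. It is strongly connected if each node can reach each other node along directed edges. Its diameter is the largest directed distance between two nodes.

\subsection{Quantizers and Quantized Averaging}
The quantizer of level $\delta$ is $q_\delta(x)=\delta\lfloor x/\delta\rfloor$. We need one property of FTQAC \cite[Proposition~1 and Lemma~1]{qanm}. Suppose that Assumption~\ref{ass:net} below holds, and that each $v_i$ enters FTQAC, run at level $\delta$, with the input $q_\delta(a_i)$. Then all nodes obtain the same vector $\AVG_\delta(a_i)$, and
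\begin{equation}\label{eq:avg}
\Big\|\AVG_\delta(a_i)-\frac1n\sum_i a_i\Big\|\le2\sqrt p\,\delta .
\end{equation}

\section{Problem Formulation}

Node $v_i$ holds a cost $f_i:\R^p\to\R$. The nodes seek the minimizer $x^*$ of $f=\frac1n\sum_if_i$. Fix $\alpha,\Delta>0$. A \emph{query} at node $v_i$ and point $s\in\R^p$ returns
\begin{equation}\label{eq:oracle}
Q_i(s)=q_\Delta\big(s-\alpha\nabla f_i(s)\big).
\end{equation}
An \emph{$N$-point method} accesses the costs only through \eqref{eq:oracle}, queries at most $N$ distinct points in total, and outputs some $\hat x\in\R^p$. It may be adaptive and randomized, and different nodes may query different points. Its memory, computation and communication are unrestricted.

Running QANM or QAGD for $N$ iterations gives an $N$-point method. The model also covers arbitrary momentum rules, restarts, iterate averaging and random perturbations of $s$. It excludes methods that read the unrounded step, add noise between the step and the quantizer, or change $\alpha$ or $\Delta$. Some such exclusion is needed, since these operations can remove the residual entirely.

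\subsection*{Operational Assumptions}

\begin{assumption}\label{ass:net}
The digraph $\mathcal G$ is strongly connected, and the nodes share an upper bound on its diameter.
\end{assumption}

\begin{assumption}\label{ass:cost}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|x^*\|\le R$. The constants $\alpha,\Delta,\mu,L,R$ are known, with $\kappa=L/\mu\ge3$ and $R\ge\kappa\sqrt p\,\Delta$.
\end{assumption}

We call such an instance \emph{admissible}. The condition on $R$ is natural, since a gap of order $\kappa Lp\Delta^2$ corresponds to a distance of order $\kappa\sqrt p\,\Delta$ along directions of curvature $\mu$. The optimal residual is
\[
\mathcal E(\alpha,N)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\big[f(\hat x)-f(x^*)\big],
\]
taken over $N$-point methods and admissible instances. We compare it with
\begin{equation}\label{eq:Pstar}
\Pst(\alpha)=\frac{p\Delta^2}{\alpha}\,\theta,\qquad
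\theta=\min\Big\{\frac1{\alpha\mu},\frac{\alpha L}{(1-\alpha L)_+}\Big\}.
\end{equation}
Note that $\theta\le\kappa+1$. Indeed, if the second term exceeds $\kappa$, then $\alpha L>\kappa/(\kappa+1)$.

The lemmas and algorithms below use \emph{normalized units}. Put $F_i(x)=\alpha\Delta^{-2}f_i(\Delta x)$, $F=\frac1n\sum_iF_i$, and
\[
m=\alpha\mu,\qquad \ell=\alpha L,\qquad T_i(s)=s-\nabla F_i(s).
\]
Then $F_i$ is $m$-strongly convex and $\ell$-smooth, and a query returns $\lfloor T_i(s)\rfloor$. Objective gaps of $F$ are converted to those of $f$ by the factor $\Delta^2/\alpha$.

\section{The Optimal Residual with Rounded Gradient Steps}

\subsection{A Lower Bound for Every Step Size}

Fix $0<\epsilon\le1/10$ and set
\begin{gather*}
a=\frac1{5\epsilon},\quad \rho=1-3\epsilon,\quad\lambda=1-2\epsilon,\quad d=\frac{3\epsilon a^2}{16},\\
b(t)=\epsilon\,(a-|t|)_+,\qquad S(t)=\int_0^tb(u)\,du .
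\end{gather*}
For a hidden vector $w\in[-1,1]^p$, define a tilted quadratic and a well,
\begin{align*}
A_w(y)&=\frac\rho2\|y\|^2-\ip{w}{S(y)},\\
B_w(y)&=\frac\lambda2\|y-aw\|^2-d\|w\|^2 .
\end{align*}
Let $H_w=(\max\{A_w^*,B_w^*\})^*$ be the convex envelope of their minimum. The hard cost is
\begin{equation}\label{eq:hard}
F_w(x)=H_w(y)+\frac\epsilon2\|y\|^2,\qquad y=x-\tfrac12\one .
\end{equation}
We call $x$ \emph{masked} if $A_w^*(g)\ge B_w^*(g)$ for $g=\nabla A_w(y)$. This means that the tangent plane of $A_w$ at $y$ passes below the well. Lemma~\ref{lem:hard} shows that a masked point reveals nothing about $w$. Lemma~\ref{lem:mask} shows that unmasked points are hard to find.

\begin{lemma}\label{lem:hard}
The function $F_w$ is $\epsilon$-strongly convex and $(1-\epsilon)$-smooth, and $\min F_w\le-\|w\|^2/(1500\epsilon)$. If $x$ is masked, then $\nabla F_w(x)=\nabla A_w(y)+\epsilon y$, and
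\begin{gather}
\lfloor x-\nabla F_w(x)\rfloor=\lfloor\tfrac12\one+2\epsilon y\rfloor,\label{eq:blind}\\
F_w(x)\ge-\ip{w}{S(y)}.\label{eq:high}
\end{gather}
\end{lemma}
\seeapp{app:hard}

\begin{lemma}\label{lem:mask}
Fix $x\in\R^p$, and let $V(t)=a\rho t-S(t)+\epsilon t\,b(t)/\lambda$.
\\ (a) If $\ip{w}{V(y)}\le0$, then $x$ is masked.
\\ (b) If $w$ is uniform on $\{-1,1\}^p$, then $x$ is masked with probability at least $1-e^{-p\epsilon^2/32}$.
\end{lemma}
\seeapp{app:mask}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:cost} holds, and let $\alpha>0$ and $N\ge1$.
\\ (i) In every dimension $p$,
\[
\mathcal E(\alpha,N)\ge10^{-4}\,\frac{p\Delta^2}{\alpha}\min\Big\{\theta,\sqrt{\frac{p}{32\ln(4N+4)}}\Big\}.
\]
(ii) If $p\ge2N+4$, every deterministic $N$-point method has $f(\hat x)-f(x^*)\ge10^{-4}\,\Pst(\alpha)$ on some admissible instance.
\\ Both bounds hold already for instances with $f_1=\dots=f_n$.
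\end{theorem}
\seeapp{app:lower}

\subsection{A Matching Distributed Algorithm}

Now let $\alpha<1/L$. Put $\gamma=1-\ell$ and $M=\ell/\gamma$, and define
\[
h_i=\tfrac12\|\cdot\|^2-F_i,\qquad\phi_i=h_i^*-\tfrac12\|\cdot\|^2 .
\]

\begin{lemma}\label{lem:conj}
The function $h_i$ is $\gamma$-strongly convex and $1$-smooth, so $T_i=\nabla h_i$ is a nonexpansive bijection. The function $\phi_i$ is $m$-strongly convex and $M$-smooth, with $\nabla\phi_i(z)=T_i^{-1}(z)-z$. Moreover,
\begin{equation}\label{eq:moreau}
F_i(y)=\min_x\big\{\phi_i(x)+\tfrac12\|x-y\|^2\big\},
\end{equation}
and the minimum is attained at $x=T_i(y)$.
\end{lemma}
\seeapp{app:conj}

The idea of the algorithm is as follows. If $z\in\mathbb Z^p$, a query reveals which coordinates of $T_i(s)-z$ are negative, however small they are. A node can therefore solve $T_i(s)=z$ to any accuracy (Algorithm~\ref{alg:pin}), and this gives it $\nabla\phi_i(z)$. By \eqref{eq:moreau}, minimizing $F$ amounts to minimizing the average of the $\phi_i(x_i)$ plus a quadratic penalty on disagreement. Algorithm~\ref{alg:main} applies momentum only to the penalty, whose gradient needs one average. The errors caused by evaluating $\nabla\phi_i$ on the grid stay in an unaccelerated local loop.

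The parameters are
\begin{gather*}
\tau=\sqrt m,\qquad r=R/\Delta+\sqrt p,\qquad K=\lceil2M/\tau\rceil,\\
\omega=1+\frac{\tau+m/2}{2M},\qquad W=\sum_{t=0}^{K-1}\omega^t,\\
\eta=\frac{\gamma m\ell}{8},\qquad J=\Big\lceil\frac2{\eta\gamma}\ln\frac{9r^2}{\eta p}\Big\rceil,
\end{gather*}
together with a rational averaging level $\delta\in[m/8,m/4]$.

\begin{algorithm}[t]
\caption{Accelerated Sliding with Pinned Steps}\label{alg:main}
\textbf{Initialization.} Each $v_i$ sets $x_i=u_i=\lfloor T_i(0)\rfloor$. Let $\mathcal B_i$ be the closed ball of radius $r$ around this point.\\
\textbf{Iteration.} Each $v_i$ repeats the following $k$ times:
\begin{enumerate}
\item Set $y_i=(1-\tau)x_i+\tau u_i$ and $\hat y=\AVG_\delta(y_i)$.
\item Set $\xi_0=u_i$. For $t=0,\dots,K-1$, put $z=\lfloor\xi_t\rfloor$ and $g=\operatorname{PIN}_i(z)+y_i-\hat y$, and let $\xi_{t+1}$ minimize over $\xi\in\mathcal B_i$ the function
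\[
\ip g\xi+\tfrac m2\|\xi-z\|^2+\tfrac\tau2\|\xi-u_i\|^2+M\|\xi-\xi_t\|^2 .
\]
\item Set $\tilde u_i=W^{-1}\sum_{t=0}^{K-1}\omega^t\xi_{t+1}$ and $u_i^+=\xi_K$.
\item Replace $x_i$ by $(1-\tau)x_i+\tau\tilde u_i$, and $u_i$ by $u_i^+$.
\end{enumerate}
\textbf{Output.} $\AVG_\delta(x_i)$, multiplied by $\Delta$ to restore the original units.
\end{algorithm}

\begin{algorithm}[t]
\caption{$\operatorname{PIN}_i$: Steering the Local Step to a Grid Point}\label{alg:pin}
\textbf{Input.} $z\in\mathbb Z^p$.\\
\textbf{Initialization.} $s=0$.\\
\textbf{Iteration.} Repeat $J$ times: $s\leftarrow s-\eta\big(\lfloor T_i(s)\rfloor-z+\tfrac12\one\big)$.\\
\textbf{Output.} $s-z$.
\end{algorithm}

\begin{lemma}\label{lem:pin}
If $z=\lfloor\xi\rfloor$ for some $\xi\in\mathcal B_i$, then
\[
\|\operatorname{PIN}_i(z)-\nabla\phi_i(z)\|\le\tfrac12\sqrt{mMp}.
\]
\end{lemma}
\seeapp{app:pin}

\begin{lemma}\label{lem:inner}
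In one iteration of Algorithm~\ref{alg:main}, let $\bar y=\frac1n\sum_iy_i$ and
\[
G_i(\xi)=\phi_i(\xi)+\ip{y_i-\bar y}{\xi}+\tfrac\tau2\|\xi-u_i\|^2 .
\]
Let $\nu=2M/W$. Then $\nu\le\tau$, and every $\xi\in\mathcal B_i$ satisfies
\begin{multline*}
G_i(\tilde u_i)-G_i(\xi)+\tfrac12\big(\nu+\tau+\tfrac m2\big)\|\xi-u_i^+\|^2\\
\le\tfrac\nu2\|\xi-u_i\|^2+2Mp .
\end{multline*}
\end{lemma}
\seeapp{app:inner}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:net} and~\ref{ass:cost} hold, and let $0<\alpha<1/L$. Algorithm~\ref{alg:main} uses $k+1$ calls of FTQAC and $1+kKJ$ queries per node. All nodes obtain the same output $\hat x$, and
\begin{multline*}
f(\hat x)-f(x^*)\le\frac{4(R+\sqrt p\,\Delta)^2}{\alpha(1-\alpha L)}\Big(1-\frac{\sqrt{\alpha\mu}}5\Big)^k\\
+\frac{21Lp\Delta^2}{1-\alpha L}.
\end{multline*}
\end{theorem}
\seeapp{app:upper}

\begin{corollary}\label{cor:tight}
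Suppose that Assumptions~\ref{ass:net} and~\ref{ass:cost} hold, and let $\alpha>0$. There is an $N_0$, polynomial in $n$, $\kappa$, $1/(\alpha\mu)$ and $\Lambda=\ln\big((1+\alpha L)R/(\sqrt p\,\Delta)\big)$, such that
\[
10^{-4}\,\Pst(\alpha)\le\mathcal E(\alpha,N)\le22\,\Pst(\alpha)
\]
whenever $N_0\le N\le\frac14e^{p/(32\theta^2)}-1$.
\end{corollary}
\seeapp{app:cor}

For a fixed ratio $R/(\sqrt p\,\Delta)$, the number $N_0$ does not depend on $p$. The range of budgets is therefore nonempty for all large $p$.

\subsection{Exponentially Many Queries}

The upper limit on $N$ in Corollary~\ref{cor:tight} cannot be dropped.

\begin{theorem}\label{thm:net}
Suppose that Assumptions~\ref{ass:net} and~\ref{ass:cost} hold. If $N\ge(1+2\kappa R/\Delta)^p$, then
\[
\mathcal E(1/L,N)\le(25+\ln\kappa)\,Lp\Delta^2 .
\]
\end{theorem}
\seeapp{app:net}

In particular, the factor $\kappa$ in Theorem~\ref{thm:lower} cannot be obtained from two instances whose answers agree everywhere.

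\section{Application: The Residual of QANM}

At $\alpha=1/L$ we have $\theta=\kappa$ and $\Pst=\kappa Lp\Delta^2$. Hence the residual bound of \cite{qanm} is optimal, up to an absolute constant, among all $N$-point methods with the same step size when $p\ge32\kappa^2\ln(4N+4)$. Among deterministic methods, $p\ge2N+4$ suffices.

No other step size is substantially worse, since $\Pst(\alpha)\le(\kappa+2)Lp\Delta^2$ for all $\alpha$. Indeed, if $1/(1-\ell)_+>\kappa+2$, then $\ell^2>\kappa/(\kappa+2)$. In contrast, at $\alpha=1/(2L)$ Theorem~\ref{thm:upper} bounds the gap by
\[
16L(R+\sqrt p\,\Delta)^2\Big(1-\frac1{\sqrt{50\kappa}}\Big)^k+42Lp\Delta^2 .
\]

\begin{remark}[Interpretation of the Peak]
Halving the step size doubles the gradient error $\zeta$, yet it lowers the optimal residual by a factor of order $\kappa$. The reason is that the two step sizes give different control over the step. At $\alpha=1/L$, the step does not respond to the query point along directions of curvature $L$, so it can stay inside one cell. At $\alpha<1/L$, it can always be pushed to a corner.
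\end{remark}

\begin{remark}[Cost of Algorithm~\ref{alg:main}]
At $\alpha=1/(2L)$, each node makes $O(\kappa^{3/2}\Lambda)$ queries per averaging call, whereas QANM makes one. FTQAC is also run on a grid that is $\Theta(\kappa)$ times finer than $\Delta$. Neither resource explains the improvement, because Theorem~\ref{thm:lower} grants exponentially many queries and exact communication. If a node can read its unrounded step, refining $\Delta$ is much cheaper than Algorithm~\ref{alg:main}.
\end{remark}

\begin{remark}[Other Quantizers]
The proof of Theorem~\ref{thm:lower} uses only two properties of the quantizer: it acts componentwise, and it is constant on $(0,\Delta)$. The bound persists if every coordinate outside this one interval is reported exactly.
\end{remark}

\section{Conclusions and Future Directions}

We determined the optimal residual of rounded gradient steps for every fixed step size, up to constants, in high dimension and for subexponential budgets above a polynomial threshold. It peaks at $\alpha=1/L$, where QANM attains it, and it is of order $Lp\Delta^2$ for all $\alpha\le1/(2L)$. We did not optimize the constants.

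Two questions remain open. We do not know whether the term $\sqrt{p/\ln N}$ in Theorem~\ref{thm:lower} is tight when $p\ll\kappa^2\ln N$. We also do not know the fewest local queries that reach the residual $O(Lp\Delta^2)$ at $\alpha=1/(2L)$.

\appendices

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

The function $b$ is $\epsilon$-Lipschitz. So the derivative of $t\mapsto\frac\rho2t^2-w_jS(t)$ has slopes in $[\rho-\epsilon,\rho+\epsilon]\subset(0,\lambda]$. Thus $A_w$ and $B_w$ are strongly convex and $\lambda$-smooth. Their conjugates are finite and $1/\lambda$-strongly convex, and so is the maximum of the conjugates. Hence $H_w$ is convex and $\lambda$-smooth, which gives the curvature claims. Also $H_w\le\min\{A_w,B_w\}$, because conjugation reverses order.

For $c\in[0,1]$, convexity gives
\[
H_w(caw)\le(1-c)A_w(0)+cB_w(aw)=-cd\|w\|^2 .
\]
Taking $c=3/16$ and using $\epsilon a^2=1/(25\epsilon)$, we obtain
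\[
\min F_w\le-\frac9{512}\epsilon a^2\|w\|^2\le-\frac{\|w\|^2}{1500\epsilon}.
\]

Let $x$ be masked and $g=\nabla A_w(y)$. Then $H_w(y)\ge\ip gy-A_w^*(g)=A_w(y)$. So the nonnegative differentiable function $A_w-H_w$ vanishes at $y$, and its gradient vanishes there too. This proves the gradient formula and \eqref{eq:high}. Coordinate $j$ of $x-\nabla F_w(x)$ now equals
\[
\tfrac12+2\epsilon y_j+w_jb(y_j).
\]
If $|y_j|\ge a$, the last term is zero. Otherwise $2\epsilon|y_j|+b(y_j)\le2\epsilon a=2/5$, and coordinate $j$ of both sides of \eqref{eq:blind} is zero.

\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

For $g=\nabla A_w(y)$ we have $g_j=\rho y_j-w_jb(y_j)$ and
\begin{align*}
A_w^*(g)&=\ip gy-A_w(y),\\
B_w^*(g)&=\frac{\|g\|^2}{2\lambda}+a\ip wg+d\|w\|^2 .
\end{align*}
Expanding, and using $1-\rho/\lambda=\epsilon/\lambda$, gives
\begin{equation}\label{eq:slack}
A_w^*(g)-B_w^*(g)=\sum_jU(y_j,w_j)-\ip w{V(y)},
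\end{equation}
where
\[
U(t,c)=\frac{\rho\epsilon}{2\lambda}t^2+c^2\Big(ab(t)-\frac{b(t)^2}{2\lambda}-d\Big).
\]
Since $\epsilon\le1/10$, we have $\rho/\lambda\ge7/8$, $\lambda\ge4/5$ and $a\ge2$. Together with $b\le1/5$, this gives $b^2/(2\lambda)\le ab/16$. Put $u=|t|/a$. The inequality $u^2+3(1-u)_+\ge1$ yields
\begin{align}
U(t,\pm1)&\ge\frac{\epsilon a^2}{16}\big(7u^2+15(1-u)_+-3\big)\nonumber\\
&\ge\frac\epsilon8(a^2+t^2).\label{eq:U}
\end{align}
The function $U$ is affine in $c^2$, and $U(t,0)\ge0$. Hence $U\ge0$ for $|c|\le1$, and (a) follows from \eqref{eq:slack}.

For (b) we may assume $y\ne0$, since $V(0)=0$. For $t\neq0$ we have $S(t)/t\in[0,1/5]$ and $\epsilon b(t)/\lambda\in[0,1/40]$. Since $a\rho=a-3/5$, it follows that $|V(t)|\le a|t|$. By \eqref{eq:U}, every sign vector $w$ satisfies
\[
\sum_jU(y_j,w_j)\ge\frac\epsilon8\big(pa^2+\|y\|^2\big)\ge\frac\epsilon4a\sqrt p\,\|y\|.
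\]
Hoeffding's inequality \cite{hoeffding} states that $\Pr(\ip wv>c)\le e^{-c^2/(2\|v\|^2)}$ for $c>0$. Apply it with $v=V(y)$, which has $\|v\|\le a\|y\|$. It shows that \eqref{eq:slack} is negative with probability at most $e^{-p\epsilon^2/32}$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For (i), let $\vartheta$ be the minimum in the statement. For (ii), let $\vartheta=\theta$. In both cases $\vartheta\le\theta$, so
\begin{equation}\label{eq:range}
m\le1/\vartheta,\qquad\ell\ge\vartheta/(1+\vartheta).
\end{equation}
All nodes receive the same cost. We must show a normalized gap of at least $10^{-4}\vartheta p$.

\textbf{Case 1: $\vartheta\ge10$.} Take $\epsilon=1/\vartheta$. By \eqref{eq:range}, $m\le\epsilon$ and $1-\epsilon\le\ell$. The point $\frac12\one$ is masked by Lemma~\ref{lem:mask}(a), so $\nabla F_w(\frac12\one)=-w/5$. The minimizer of $F_w$ therefore has norm at most $\sqrt p\,(\frac12+\frac\vartheta5)\le\kappa\sqrt p$. Hence every $F_w$ is admissible.

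Fix the random seed, and run the method on the admissible quadratic $\frac\lambda2\|x-\frac12\one\|^2$. Its answers are the right side of \eqref{eq:blind}. This reference run produces at most $N$ query points and an output $\hat x=\hat y+\frac12\one$, none of which depends on $w$.

Call $w$ \emph{good} if these at most $N+1$ points are all masked and $\ip w{S(\hat y)}\le0$. If $w$ is good, induction on the queries and \eqref{eq:blind} show that the run on $F_w$ equals the reference run. Lemma~\ref{lem:hard} then gives
\begin{equation}\label{eq:gap}
F_w(\hat x)-\min F_w\ge\vartheta\|w\|^2/1500 .
\end{equation}

For (i), draw $w$ uniformly from $\{-1,1\}^p$. By Lemma~\ref{lem:mask}(b), some point is unmasked with probability at most $(N+1)e^{-p/(32\vartheta^2)}\le1/4$. By symmetry, $\ip w{S(\hat y)}\le0$ with probability at least $1/2$. So $w$ is good with probability at least $1/4$, for every seed. Averaging over the seed, some fixed $w$ gives an expected gap of at least $\vartheta p/6000$.

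For (ii), impose $\ip w{V(y)}=0$ at each of the points, and also $\ip w{S(\hat y)}=0$. These are at most $N+2$ homogeneous linear equations, so they cut a nonempty polytope from $[-1,1]^p$. A vertex $w$ of this polytope has at least $p-N-2\ge p/2$ coordinates equal to $\pm1$. It is good by Lemma~\ref{lem:mask}(a), and \eqref{eq:gap} gives a gap of at least $\vartheta p/3000$.

\textbf{Case 2: $\vartheta<10$.} The interval $[2m,2\ell/3]$ is nonempty because $\kappa\ge3$. Let $\chi$ be its point closest to $1$, and let $a_0=1/(2+2\chi)$. With $y=x-\frac12\one$, define
\[
F_\pm(x)=\frac\chi2\|y\|^2\mp\frac\chi2\sum_j\int_0^{y_j}(a_0-|u|)_+\,du .
\]
These functions are $\chi/2$-strongly convex and $3\chi/2$-smooth, with minimizers $y=\pm\frac{a_0}3\one$. Both are admissible.

If $|y_j|\ge a_0$, their steps agree in coordinate $j$. Otherwise, coordinate $j$ of each step differs from $1/2$ by at most
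\[
|1-\chi||y_j|+\tfrac\chi2(a_0-|y_j|)<(1+\chi)a_0=\tfrac12 .
\]
So the two instances answer every query identically. By strong convexity, the average of their gaps at any point is at least
\[
\frac\chi4\cdot\frac{pa_0^2}9=\frac{\chi p}{144(1+\chi)^2}\ge\frac p{576}\min\{\chi,1/\chi\}.
\]
By \eqref{eq:range}, the last minimum is at least $\vartheta/10$ if $\chi=1$, at least $\vartheta/2$ if $\chi=2m>1$, and at least $2\vartheta/33$ if $\chi=2\ell/3<1$. One of the two instances thus has an expected gap of at least $\vartheta p/9504$. This proves (i) and (ii).

\section{Proof of Lemma~\ref{lem:conj}}\label{app:conj}

The functions $h_i-\frac\gamma2\|\cdot\|^2=\frac\ell2\|\cdot\|^2-F_i$ and $\frac{1-m}2\|\cdot\|^2-h_i=F_i-\frac m2\|\cdot\|^2$ are convex. So $h_i$ is $\gamma$-strongly convex and $(1-m)$-smooth. Hence $h_i^*$ is $\frac1{1-m}$-strongly convex and $\frac1\gamma$-smooth, and $\nabla h_i^*=T_i^{-1}$. The claims on $\phi_i$ follow from $\frac1{1-m}-1\ge m$ and $\frac1\gamma-1=M$. Finally,
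\[
\phi_i(x)+\tfrac12\|x-y\|^2=\tfrac12\|y\|^2-\big(\ip xy-h_i^*(x)\big).
\]
The bracket has maximum $h_i(y)$, attained at $x=T_i(y)$. This proves \eqref{eq:moreau}.

\section{Proof of Lemma~\ref{lem:pin}}\label{app:pin}

Let $H=h_i-\ip z\cdot$. Its minimizer is $s^*=T_i^{-1}(z)$. At a point $s$, put $g=\nabla H(s)=T_i(s)-z$ and $E=H(s)-H(s^*)$. Since $z$ is integral, the search direction is $\hat g=\lfloor g\rfloor+\frac12\one$.

In each coordinate, $g_j\hat g_j\ge0$, $|\hat g_j|\ge\frac12$ and $|\hat g_j-g_j|\le\frac12$. In particular $|g_j|\le2|\hat g_j|$. Hence
\[
\ip g{\hat g}\ge\tfrac12\|g\|^2,\qquad\|\hat g\|^2\le2\|g\|^2+\tfrac p2 .
\]
Use $1$-smoothness, $\eta\le1/4$ and $\|g\|^2\ge2\gamma E$. The next gap satisfies
\[
E^+\le E-\frac\eta4\|g\|^2+\frac{\eta^2p}4\le\Big(1-\frac{\eta\gamma}2\Big)E+\frac{\eta^2p}4 .
\]
At $s=0$ we have $\|g\|\le r+2\sqrt p\le3r$, so $E\le9r^2/(2\gamma)$. After $J$ steps,
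\[
\|s-s^*\|^2\le\frac{2E}\gamma\le\frac{9r^2e^{-J\eta\gamma/2}+\eta p}{\gamma^2}\le\frac{mMp}4 .
\]
The claim follows because $\nabla\phi_i(z)=s^*-z$.

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

Since $W\ge K\ge2M/\tau$, we have $\nu\le\tau$. Consider inner step $t$. Let $\underline G$ be $G_i$ with $\phi_i(\xi)$ replaced by
\[
\phi_i(z)+\ip{\nabla\phi_i(z)}{\xi-z}+\tfrac m2\|\xi-z\|^2 .
\]
By Lemma~\ref{lem:conj} and $\|z-\xi_t\|^2\le p$,
\begin{equation}\label{eq:model}
\underline G(\xi)\le G_i(\xi)\le\underline G(\xi)+M\|\xi-\xi_t\|^2+Mp .
\end{equation}
The point $\xi_{t+1}$ minimizes $\underline G(\xi)+\ip e\xi+M\|\xi-\xi_t\|^2$ over $\mathcal B_i$, where
\[
e=\operatorname{PIN}_i(z)-\nabla\phi_i(z)+\bar y-\hat y .
\]
All $\xi_t$ lie in $\mathcal B_i$. So Lemma~\ref{lem:pin}, \eqref{eq:avg} and $m\le M$ give $\|e\|^2\le mMp$. Therefore
\[
\ip e{\xi-\xi_{t+1}}\le\tfrac m4\|\xi-\xi_{t+1}\|^2+Mp .
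\]
The minimized function is $(2M+\tau+m)$-strongly convex. Compare its values at $\xi_{t+1}$ and at $\xi\in\mathcal B_i$, and apply \eqref{eq:model}. Since $M\omega=M+\frac\tau2+\frac m4$, this gives
\begin{multline*}
G_i(\xi_{t+1})-G_i(\xi)+M\omega\|\xi-\xi_{t+1}\|^2\\
\le M\|\xi-\xi_t\|^2+2Mp .
\end{multline*}
Multiply by $\omega^t/W$ and sum over $t$. The distance terms telescope. The lemma follows from the convexity of $G_i$ and the identity $2M\omega^K/W=\nu+\tau+m/2$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We work in normalized units. Equip tuples $X=(x_1,\dots,x_n)$ with the inner product $\frac1n\sum_i\ip{x_i}{x_i'}$, and write $\bar x$ for their mean. Let $P=\Phi+\Omega$, where
\[
\Phi(X)=\frac1n\sum_i\phi_i(x_i),\quad\Omega(X)=\frac1{2n}\sum_i\|x_i-\bar x\|^2 .
\]
The penalty $\Omega$ is convex and $1$-smooth, with gradient $(x_i-\bar x)_i$. By \eqref{eq:moreau}, $F(\bar x)\le P(X)$. The tuple $X^*=(T_i(x^*))_i$ has mean $x^*$, so $P(X^*)=F(x^*)=\min P$. Since $T_i$ is nonexpansive, $T_i(x^*)\in\mathcal B_i$.

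Consider one iteration, and collect the node variables into tuples $X,Y,U,\tilde U,U^+$. The new tuple $X^+$ satisfies $X^+-Y=\tau(\tilde U-U)$. Let $\Omega_Y\le\Omega$ be the linearization of $\Omega$ at $Y$. Smoothness of $\Omega$ and convexity of $\Phi$ give
\begin{multline*}
P(X^+)\le(1-\tau)P(X)\\
+\tau\Big[\Phi(\tilde U)+\Omega_Y(\tilde U)+\frac\tau2\|\tilde U-U\|^2\Big].
\end{multline*}
As a function of $\tilde U$, the bracket equals $\frac1n\sum_iG_i(\tilde u_i)$ plus a constant. Put $\sigma=\nu+\tau+m/2$. By Lemma~\ref{lem:inner} with $\xi=T_i(x^*)$, the bracket is at most
\[
P(X^*)+\frac{\tau+\nu}2\|X^*-U\|^2-\frac\sigma2\|X^*-U^+\|^2+2Mp .
\]
Since $\sigma\le5\tau/2$ and $m=\tau^2$, we have $\tau+\nu\le(1-\tau/5)\sigma$. Hence
\[
\Psi=P(X)-P(X^*)+\frac{\tau\sigma}2\|U-X^*\|^2
\]
satisfies $\Psi^+\le(1-\tau/5)\Psi+2\tau Mp$. The function $P$ is $1/\gamma$-smooth, so initially $\Psi\le r^2/(2\gamma)+5r^2/4\le2r^2/\gamma$. After $k$ iterations,
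\[
F(\bar x)-F(x^*)\le\frac{2r^2}\gamma\Big(1-\frac\tau5\Big)^k+10Mp .
\]
The final averaging has $\|\hat x-\bar x\|\le m\sqrt p/2$. Smoothness and $\|\nabla F(\bar x)\|^2\le2\ell(F(\bar x)-F(x^*))$ give
\[
F(\hat x)-F(x^*)\le2\big(F(\bar x)-F(x^*)\big)+\ell\|\hat x-\bar x\|^2 .
\]
The last term is at most $Mp$. Multiplying by $\Delta^2/\alpha$ proves the bound. The counts of queries and averaging calls can be read from the algorithms.

\section{Proof of Corollary~\ref{cor:tight}}\label{app:cor}

The lower bound is Theorem~\ref{thm:lower}(i).

Suppose that $\theta<1/m$. Then $\ell<1$ and $\theta=M$, so $1/\gamma\le1+1/m$. Also $1/\ell\le1/m$. By Theorem~\ref{thm:upper}, the gap is at most $22\Pst$ after $k=\lceil5\tau^{-1}\ln(4r^2/(\ell p))\rceil$ iterations. The number of points is at most $n(1+kKJ)$, which is polynomial as claimed.

Suppose that $\theta=1/m$. We use the standard inexact gradient method, in the original units. At a common point $x$, the nodes run FTQAC at level $\Delta$ on the vectors $Q_i(x)$. They subtract the result from $x$ and divide by $\alpha$. By \eqref{eq:avg}, this gives a vector $\hat g$ with $\|\hat g-\nabla f(x)\|\le2\sqrt p\,\Delta/\alpha$. Smoothness gives
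\[
f\Big(x-\frac{\hat g}L\Big)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|\hat g-\nabla f(x)\|^2}{2L}.
\]
After $k$ steps from $0$, the gap is at most $(1-1/\kappa)^kLR^2/2+2\Pst$. This is at most $3\Pst$ for $k=\lceil2\kappa\Lambda\rceil$.

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

In normalized units, $\ell=1$, $m=1/\kappa$, and each $T_i$ is nonexpansive. The ball of radius $R/\Delta$ has an $m$-net with at most $(1+2\kappa R/\Delta)^p$ points. Every node queries the whole net. The method outputs the minimizer $\hat x$ of any admissible instance $(\tilde F_i)$ that is consistent with the answers. Tildes refer to this instance.

Put $v=\hat x-x^*$ and $s(t)=x^*+tv$ for $t\in[0,1]$. Let $x_i(t)=T_i(s(t))$ and $g_i(t)=\nabla F_i(s(t))$. These curves are Lipschitz, and $\dot x_i+\dot g_i=v$ almost everywhere. The gaps $\Gamma=F(\hat x)-F(x^*)$ and $\tilde\Gamma=\tilde F(x^*)-\tilde F(\hat x)$ are nonnegative, and
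\begin{equation}\label{eq:line}
\Gamma+\tilde\Gamma=\frac1n\sum_i\int_0^1\ip{\tilde x_i-x_i}v\,dt .
\end{equation}

Each $s(t)$ is within $m$ of a net point, where the two rounded steps agree. Hence $\|\tilde x_i-x_i\|\le\sqrt p+2m\le2\sqrt p$ and, componentwise,
\begin{equation}\label{eq:cells}
\begin{aligned}
\lfloor\tilde x_i-m\one\rfloor&\le\lfloor x_i+m\one\rfloor,\\
\lfloor x_i-m\one\rfloor&\le\lfloor\tilde x_i+m\one\rfloor .
\end{aligned}
\end{equation}
At $t=1$ we get $\|\nabla F(\hat x)\|\le2\sqrt p$, so $\|v\|\le2\kappa\sqrt p$. The part of \eqref{eq:line} outside $I=[m,1-m]$ is therefore at most $8p$.

Let $\psi(u)=u-\lfloor u\rfloor-\frac12$ and $c=m\operatorname{sign}(v)$. By \eqref{eq:cells} and $2m\sum_j|v_j|\le4p$,
\begin{equation}\label{eq:saw}
\ip{\tilde x_i-x_i}v\le4p+\ip{\psi(\tilde x_i-c)-\psi(x_i+c)}v .
\end{equation}
We bound the integral of $\ip{\psi(x_i+c)}v$ by splitting $v=\dot x_i+\dot g_i$. The function $\psi^2/2$ is a Lipschitz antiderivative of $\psi$ with values in $[0,1/8]$. A change of variables in each coordinate gives
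\[
\Big|\int_I\ip{\psi(x_i+c)}{\dot x_i}\,dt\Big|\le\frac p8 .
\]
By \eqref{eq:coco}, $\|\dot g_i\|^2\le\ip{\dot g_i}v$. Since $\|\psi(x_i+c)\|\le\sqrt p/2$,
\[
|\ip{\psi(x_i+c)}{\dot g_i}|\le\frac{1-t}2\ip{\dot g_i}v+\frac p{8(1-t)} .
\]
Taylor's formula at $x^*$ gives $\frac1n\sum_i\int_0^1(1-t)\ip{\dot g_i}v\,dt=\Gamma$. Thus
\[
\frac1n\sum_i\Big|\int_I\ip{\psi(x_i+c)}v\,dt\Big|\le\frac\Gamma2+\frac p8(1+\ln\kappa).
\]
The same bound holds for $\psi(\tilde x_i-c)$ and $\tilde\Gamma$, using the weight $t$ in place of $1-t$. Substituting into \eqref{eq:line} and \eqref{eq:saw}, we obtain
\[
\tfrac12(\Gamma+\tilde\Gamma)\le12p+\tfrac p4(1+\ln\kappa).
\]
Hence $\Gamma\le(25+\ln\kappa)p$. Multiplying by $\Delta^2/\alpha=L\Delta^2$ completes the proof.

\end{document}
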